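# Weighted projections to the positive definite cone: below the square-root iteration bound for bounded solutions and moderate accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimisation of $\|BX-c\|_2$ over positive semi-definite $m\times m$ matrices. From a feasible primal-dual pair near the central path, Valkonen's method reduces the duality gap by a factor $\rho$ in $O(\sqrt m\,\kappa^2\log\rho^{-1})$ Newton steps, $\kappa$ being the condition number of $B^*B$. Scaled methods need $O(\sqrt m\log\rho^{-1})$ steps. Suppose that the solution is at most $\beta\ge1$ times the starting pair in the semi-definite order. We show that $O((m\beta/\rho)^{1/3}\log^4(2m\beta/\rho))$ Newton steps then give the same reduction, with strict feasibility and for every $\kappa$. This is a polynomial improvement when $\beta/\rho\le m^{1/2-\epsilon}$, but not at high accuracy. A second method needs at most $38\rho^{-1/2}$ linear systems, for all $m$ and $\kappa$. It measures accuracy against given operator norm bounds on the solution, and may violate the cone constraints by a fraction $\rho$ of these bounds, averaged over the eigenvalues.

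Mathematics subject classification: 90C22, 90C51, 90C60.

Keywords: semi-definite, quadratic programming, projection, Newton's method, iteration complexity.

## 1. Introduction

Write $\mathcal S_m$ for the real symmetric $m\times m$ matrices. For a linear map $B:\mathcal S_m\to\mathbb R^N$ and data $c\in\mathbb R^N$, the weighted projection problem is

$$\min_{X\succeq0}\|BX-c\|_2. \tag{P}$$

With $M:=B^*B$ and $C:=B^*c$, it takes the form

$$\min_{X\succeq0} f(X):=\tfrac12\langle X,MX\rangle-\langle C,X\rangle. \tag{Q}$$

Throughout, $M$ is self-adjoint and positive semi-definite. Its condition number $\kappa$ may be infinite. We call $(X,S)$ *feasible* if $S=MX-C$ and $X,S\succeq0$. Its duality gap is $\langle X,S\rangle$.

Motivated by diffusion tensor imaging, Valkonen [20, Theorem 4.1] analysed an unscaled primal-dual method for (Q). From a well-centred feasible pair $(X^0,S^0)$, it reduces the gap by a factor $\rho$ in $O(\sqrt m\,\kappa^2\log\rho^{-1})$ iterations. Each iteration solves a linear system of order $m(m+1)/2$, and it is such systems that we count.

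Removing $\kappa$ would not by itself be new. Methods for monotone semi-definite complementarity problems attain $O(\sqrt m\log\rho^{-1})$ from narrow neighbourhoods [12, 16]. For linear semi-definite programs, the solver of [10] lowers the cost of a step, but keeps this number of steps. The barrier of [18] replaces the matrix order by the number of variables, which here is larger. Accelerated projected gradient methods [17] avoid the dimension, but depend on $\kappa$ or $\|M\|$. Splitting methods with a fixed scaling [14, 9] avoid both, at the price of approximate feasibility and the rate $O(\rho^{-1})$.

The exponent $1/3$ is known for vector problems: approximate maximum flow and regression [6, 5], quasi-self-concordant minimisation [4, 7], and quadratic programs with M-matrices [21]. To compare, let $(\hat X,\hat S)$ be a primal-dual solution, and let $\beta\ge1$ satisfy

$$\hat X\preceq\beta X^0,\qquad \hat S\preceq\beta S^0. \tag{1.1}$$

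Up to logarithms, smoothing the constraints and applying [4] leads to $(m\beta/\rho^2)^{1/3}$ steps for *diagonal* matrices. For general matrices the hypothesis of [4, 7] fails (Remark 2.1). The higher-order methods of [15, 2] lead to the exponents $3/7$ and $2/5$ in place of $1/3$.

In this paper we prove two bounds, neither of which depends on $\kappa$ or $\|M\|$.

* Start from a feasible pair in any of the neighbourhoods of [20], of fixed width, and assume (1.1). Then $O((m\beta/\rho)^{1/3}\log^4(2m\beta/\rho))$ Newton systems give a strictly feasible pair with gap at most $\rho\langle X^0,S^0\rangle$ (Theorem 4.2).
* Assume $\hat X\preceq\beta_XI$ and $\hat S\preceq\beta_SI$. Then $38\rho^{-1/2}$ linear systems make the gap and the suitably weighted traces of the negative parts of $X$ and $S$ at most $\rho m\beta_X\beta_S$ (Theorem 5.1). No feasible start is needed.

For fixed $\beta$ and $\rho$, the first result lowers the exponent of $m$ from $1/2$ to $1/3$. It is asymptotically better than $\sqrt m\log\rho^{-1}$ whenever $\beta/\rho\le m^{1/2-\epsilon}$ for a fixed $\epsilon>0$. The second is better for $\rho\ge1/m$, with its weaker notion of feasibility. We do not improve the known bounds at higher accuracy.

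The first method uses the accelerated proximal scheme of [8, 7]. We add a barrier that is finite on all of $\mathcal S_m$, a rescaling argument that replaces $\rho^{-2}$ by $\rho^{-1}$, and a proximal solver that needs third derivatives only along lines. The second method places a barrier inside an operator splitting, as in [13], and rescales with central path information, as in [22]. Its rate comes from using the *square root* of the usual interior point scaling. A related trade-off between steps and accuracy occurs for unit-capacity flows in [11], with non-quadratic subproblems.

Section 2 introduces the barrier and the search directions, and Section 3 the neighbourhoods. Section 4 contains the first method and its convergence proof, and Section 5 the second.

## 2. Optimality conditions and search directions

We write $\langle X,S\rangle:=\operatorname{tr}(XS)$, and denote the Frobenius and operator norms by $\|\cdot\|_F$ and $\|\cdot\|_2$. Scalar functions act on symmetric matrices through their eigenvalues. The optimality conditions of (Q) are

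$$M\hat X-\hat S=C,\qquad\langle\hat X,\hat S\rangle=0,\qquad\hat X,\hat S\succeq0. \tag{C}$$

They have a solution whenever a strictly feasible $(X^0,S^0)$ exists, since $f(X)\ge f(X^0)+\langle S^0,X-X^0\rangle$ is then coercive on the cone. For any $X$ and $S=MX-C$, expanding $\langle X-\hat X,S-\hat S\rangle$ gives

$$\langle X,S\rangle=\langle X-\hat X,M(X-\hat X)\rangle+\langle X,\hat S\rangle+\langle\hat X,S\rangle. \tag{2.1}$$

It is convenient to treat the more general problem

$$\min\{g(Y)\mid Y\in\mathcal A,\ Y\succeq0\}, \tag{G}$$

where $\mathcal A\subset\mathcal S_n$ is an affine subspace and $g$ is a convex quadratic function on $\mathcal A$. We assume that it has a minimiser, and fix one, $\hat Y$. The system (C) is the instance

$$n=2m,\qquad Y=\operatorname{diag}(X,MX-C),\qquad g(Y)=\langle X,MX-C\rangle, \tag{2.2}$$

with optimal value zero.

We replace the logarithmic barrier by $\operatorname{tr}h(Y)$, where

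$$h(t):=\int_0^\Lambda\frac{e^{-\xi t}-1}{\xi}\,d\xi,\qquad\Lambda:=12\log(3n).$$

This function is smooth and convex on $\mathbb R$, and

$$0<-h'(t)=\int_0^\Lambda e^{-\xi t}\,d\xi\le\Lambda(1+e^{-\Lambda t}),\qquad -th'(t)=1-e^{-\Lambda t}. \tag{2.3}$$

It is at least as steep as a shifted logarithm:

$$-h'(t)\ge(t+1/6)^{-1},\qquad(t\ge-1/12). \tag{2.4}$$

Indeed, for $t\le0$ we have $-h'(t)\ge\Lambda\ge12$. For $t>0$, the inequality $1-e^{-a}\ge a/(1+a)$ gives $-h'(t)\ge(t+1/\Lambda)^{-1}$.

The next lemma rests on a known property of the trace exponential. A version is used in [3], and the sharp constant follows from Stahl's theorem [19]. We include an elementary proof.

**Lemma 2.1.** *For $Y,E\in\mathcal S_n$, the function $\phi(t):=\operatorname{tr}h(Y+tE)$ is convex, and $|\phi'''|\le2\Lambda\|E\|_2\,\phi''$.*

*Proof.* It suffices to consider $t=0$. Put $\psi(t):=\operatorname{tr}e^{Y+tE}$ and $p(s):=\|e^{sY/2}Ee^{(1-s)Y/2}\|_F^2$. Duhamel's formula gives

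$$\psi''(0)=\int_0^1p(s)\,ds,\qquad\psi'''(0)=2\iint\operatorname{tr}(Ee^{s_1Y}Ee^{s_2Y}Ee^{s_3Y})\,ds_1ds_3,$$

where the double integral is over $s_i\ge0$ with $s_1+s_2+s_3=1$. By cyclic symmetry, it is three times the integral over the part where $s_2$ is largest. There $s_1,s_3\le1/2$. Writing $s_2=(1/2-s_1)+(1/2-s_3)$, we bound the modulus of the integrand by $\|E\|_2\sqrt{p(2s_1)p(2s_3)}$. Hence

$$|\psi'''(0)|\le\tfrac32\|E\|_2\Big(\int_0^1\sqrt{p(s)}\,ds\Big)^2\le2\|E\|_2\,\psi''(0).$$

Now replace $(Y,E)$ by $(-\xi Y,-\xi E)$, and integrate against $d\xi/\xi$ over $(0,\Lambda]$. □

Consider an affine space with a Euclidean norm $|\cdot|$. We call a smooth convex function $F$ on it *$\omega$-regular* if

$$|F'''(u)[p,p,p]|\le\omega|p|\,F''(u)[p,p]\quad\text{for all }u,p.$$

If $F$ is also 1-strongly convex, we define the Newton direction, decrement and damped step by

$$p:=-F''(u)^{-1}F'(u),\qquad\delta:=F''(u)[p,p]^{1/2},\qquad u^+:=u+\frac{p}{1+\omega\delta}. \tag{N}$$

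The following estimates are of a standard type; compare [1, 17].

**Lemma 2.2.** *Let $F$ be $\omega$-regular and 1-strongly convex. Then*

$$F(u)-F(u^+)\ge\frac{\delta^2}{2(1+\omega\delta)}.$$

*If $\omega\delta\le1/2$, then also $F(u)-\min F\le\delta^2$.*

*Proof.* For a direction $w\ne0$, put $\phi(s):=F(u+sw)$ and $\sigma^2:=\phi''(0)\ge|w|^2$. Regularity gives

$$\sigma^2e^{-\omega\sigma s}\le\phi''(s)\le\sigma^2e^{\omega\sigma s},\qquad(s\ge0).$$

For $w=p$ and $s\le1/(1+\omega\delta)$, we get $\phi''(s)\le\delta^2/(1-\omega\delta s)\le\delta^2(1+\omega\delta)$. As $\phi'(0)=-\delta^2$, the first claim follows by integration.

For general $w$ we have $\phi'(0)\ge-\delta\sigma$. We integrate the lower bound twice, and use $(e^{-a}-1+a)/a^2\ge1/(2+a)$ for $a>0$. If $\omega\delta\le1/2$, this yields

$$F(u+w)-F(u)\ge-\delta\sigma+\frac{\sigma^2}{2+\omega\sigma}\ge\frac{\sigma^2/2-2\delta\sigma}{2+\omega\sigma}\ge-\delta^2.\qquad\square$$

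**Remark 2.1** (Mixed derivatives)**.** Quasi-self-concordance, as assumed in [4, 7], bounds $F'''[p,p,w]$ by a multiple of $|w|F''[p,p]$ for all $w$. Hessians a bounded distance apart are then comparable. This fails for the trace exponential. Its second derivative in the direction $\operatorname{diag}(0,1)$ is $e^{-s}$ at $\operatorname{diag}(0,-s)$. Once the off-diagonal entries are set to one, it is of order $s^{-3}$ as $s\to\infty$.

**Remark 2.2** (Cost of a step)**.** In an eigenbasis of $Y$, the Hessian of $\operatorname{tr}h$ multiplies entries by divided differences of $h'$. For the instance (2.2), each Newton system below is positive definite of order $m(m+1)/2$. It can be formed and solved in $O(m^6)$ operations, as in [20]. Unlike [20], we also use eigendecompositions of $m\times m$ matrices. We treat these, and evaluations of scalar functions, as exact.

## 3. Neighbourhoods of the central path

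For $\gamma\in(0,1)$, the wide neighbourhood is

$$\mathcal N(\gamma):=\{(X,S)\mid X,S\succ0,\ \lambda_{\min}(XS)\ge(1-\gamma)\langle X,S\rangle/m\}.$$

Testing with a real eigenvector of $XS$ shows that $\lambda_{\min}(XS)\ge\lambda_{\min}((XS+SX)/2)$. Thus $\mathcal N(\gamma)$ contains all three neighbourhoods $\mathcal N^*_\bullet(\gamma)$ of [20].

Our iterates need not stay in $\mathcal N(\gamma)$. We preserve only a trace bound that it implies. For $\Gamma>0$ and $U,\chi\ge1$, let $\mathcal W(\Gamma,U,\chi)$ be the set of positive definite $Y\in\mathcal A$ with

$$g(Y)-g(\hat Y)\le\Gamma,\qquad\hat Y\preceq UY,\qquad\langle Y^{-1},\hat Y\rangle\le\chi n.$$

**Proposition 3.1.** *Let $(X^0,S^0)\in\mathcal N(\gamma)$ be feasible and satisfy (1.1). Then, for the instance (2.2),*

$$\operatorname{diag}(X^0,S^0)\in\mathcal W\big(\langle X^0,S^0\rangle,\ \beta,\ (1-\gamma)^{-1}\big).$$

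*Proof.* Only the trace bound needs proof. With $\lambda:=(1-\gamma)\langle X^0,S^0\rangle/m$, we have $\lambda(X^0)^{-1}\preceq S^0$ and $\lambda(S^0)^{-1}\preceq X^0$. So (2.1) gives

$$\langle(X^0)^{-1},\hat X\rangle+\langle(S^0)^{-1},\hat S\rangle\le\langle X^0,S^0\rangle/\lambda=m/(1-\gamma).\qquad\square$$

For the rest of this section, fix $Y\in\mathcal W(\Gamma,U,\chi)$. We work in the affine space $Y^{-1/2}\mathcal AY^{-1/2}$, which contains $I$ and $\hat y:=Y^{-1/2}\hat YY^{-1/2}$. Set

$$R:=\sqrt{2nU\chi},\qquad|\cdot|:=\|\cdot\|_F/R,\qquad\ell:=2\Lambda R\ge37.$$

Since $\|\hat y-I\|_F^2\le\operatorname{tr}\hat y^2+n\le nU\chi+n$, we have $|\hat y-I|\le1$. We define the normalised error and the infeasibility by

$$\Delta(y):=\frac{g(Y^{1/2}yY^{1/2})-g(\hat Y)}{\Gamma},\qquad\nu(y):=\max\{0,-\lambda_{\min}(y)\}.$$

Then $0\le\Delta(I)\le1$. The point $(y+\nu(y)I)/(1+\nu(y))$ is feasible, so its error is non-negative. By convexity,

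$$\Delta(y)\ge-\nu(y). \tag{3.1}$$

One outer iteration will approximately minimise the 1-strongly convex function

$$G(y):=12\big(\Delta(y)-\Delta(I)\big)+\frac1n\operatorname{tr}h(y)+\frac12|y-I|^2+\ell^2. \tag{3.2}$$

The unknown value $g(\hat Y)$ cancels in (3.2).

**Lemma 3.1.** *The function $G$ is $\ell$-regular, and $G(I)\le\ell^2$. Moreover, $G=q+\Phi$, where $q\ge0$ is a convex quadratic function, $\Phi\ge0$, and*

$$1+\Phi(y')\le(1+\Phi(y))\,e^{\ell|y'-y|}\quad\text{for all }y,y'. \tag{3.3}$$

*Proof.* Regularity follows from Lemma 2.1 and $\|\cdot\|_2\le R|\cdot|$. Also $G(I)=h(1)+\ell^2\le\ell^2$. Let

$$h_0(t):=h(t)+\Lambda t=\int_0^\Lambda\frac{e^{-\xi t}-1+\xi t}{\xi}\,d\xi\ge0,\qquad\Phi(y):=\frac1n\operatorname{tr}h_0(y).$$

For all real $s$ we have $|e^s-1|\le1+2(e^s-1-s)$. Hence $|h_0'|\le2\Lambda(1+h_0)$, and so $|\Phi'(y)p|\le\ell|p|(1+\Phi(y))$. This proves (3.3).

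The remainder $q:=G-\Phi$ is convex and quadratic. With $r:=|y-I|$, we have $\nu(y)\le Rr$ and $\operatorname{tr}y/n\le1+Rr$. By (3.1) and $\Lambda\ge12$,

$$q(y)\ge-2\Lambda(1+Rr)+r^2/2+\ell^2\ge\ell^2/2-\ell\ge0.\qquad\square$$

Although $G$ is finite outside the cone, its approximate minimisers are nearly feasible. After a shift, they also satisfy a trace bound that is independent of $U$ and $\chi$.

**Proposition 3.2.** *The minimiser $\bar y$ of $G$ satisfies $|\bar y-I|\le2$. If $G(x)-G(\bar y)\le1/(32\ell^2)$, then*

$$\Delta(x)\le\tfrac16,\qquad x+\tfrac14I\succ0,\qquad\big\langle(x+\tfrac14I)^{-1},\hat y\big\rangle\le\tfrac94n. \tag{3.4}$$

*Proof.* Put $r:=|\bar y-I|$. The derivative of $G$ at $\bar y$ in the direction $\hat y-\bar y$ vanishes. In this direction, the derivative of $\Delta$ is at most $-\Delta(\bar y)$, and that of $\frac12|\cdot-I|^2$ is at most $r-r^2$. Using (2.3) for the barrier, we obtain

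$$12\Delta(\bar y)+\frac1n\langle-h'(\bar y),\hat y\rangle+\frac1n\operatorname{tr}e^{-\Lambda\bar y}+\Big(r-\frac12\Big)^2\le\frac54. \tag{3.5}$$

The last three terms on the left are non-negative. Suppose that $s:=12\nu(\bar y)>1$. By (3.1), the left side is then at least

$$-s+(3n)^s/n\ge3^s-s\ge2s,$$

which contradicts (3.5). Thus $\bar y\succeq-I/12$ and $12\Delta(\bar y)\ge-1$. Each of the last three terms in (3.5) is therefore at most $9/4$. In particular $r\le2$, and (2.4) gives

$$\big\langle(\bar y+\tfrac16I)^{-1},\hat y\big\rangle\le\tfrac94n.$$

By strong convexity, $|x-\bar y|\le\zeta:=1/(4\ell)$. Hence $\|x-\bar y\|_2\le R\zeta\le1/12$, and $x+I/4\succeq\bar y+I/6\succ0$. This proves the last two claims of (3.4).

Finally, (2.3) gives $\frac1n\operatorname{tr}|h'(\bar y)|\le4\Lambda$. Bounding the barrier and the squared norm in $G(x)$ from below by their tangents at $\bar y$, we find

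$$12\Delta(x)\le12\Delta(\bar y)+\zeta^2/2+4\Lambda R\zeta+2\zeta\le\tfrac54+\tfrac34=2.\qquad\square$$

## 4. The method and its convergence

It remains to minimise $G$. Lemma 2.2 measures progress in function values, whereas acceleration controls the distances between proximal points. A continuation in the weight of the objective connects the two.

Let $H\ge0$ be $\omega$-regular with $\omega\ge1$, let $v$ be a point, and let $0<\varepsilon\le1/(2\omega)$. Define

$$J:=\big\lceil\log_2\big(1+2H(v)/\varepsilon^2\big)\big\rceil,\qquad F_i:=2^{i-J}H+\tfrac12|\cdot-v|^2.$$

Put $u_0:=v$. For $i=1,\dots,J$, obtain $u_i$ by applying (N) to $F_i$, starting from $u_{i-1}$, until $\delta^2\le\varepsilon^2/2$. We write $\operatorname{prox}_\varepsilon(H,v):=u_J$.

**Lemma 4.1.** *We have $F_J(u_J)-\min F_J\le\varepsilon^2/2$. The number of Newton systems solved is*

$$O\big(\omega^2|u_J-v|^2+J\log\varepsilon^{-1}\big).$$

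*Proof.* Every $F_i$ is $\omega$-regular and 1-strongly convex. By Lemma 2.2, each run terminates, and

$$F_i(u_i)-\min F_i\le\varepsilon^2/2.$$

This also holds for $i=0$, by the choice of $J$ and $F_0\ge0$. Since $F_i=2F_{i-1}-\frac12|\cdot-v|^2$, it follows that

$$F_i(u_{i-1})-F_i(u_i)\le\varepsilon^2+\tfrac12|u_i-v|^2-\tfrac12|u_{i-1}-v|^2.$$

The decreases of all steps in all runs thus sum to at most $J\varepsilon^2+\frac12|u_J-v|^2$. A step with $\omega\delta>1/2$ gives a decrease of at least $1/(12\omega^2)$. There are consequently at most $3J+6\omega^2|u_J-v|^2$ such steps.

Before a step with $\omega\delta\le1/2$, the error $F_i-\min F_i$ is at most $\delta^2\le1/4$. The step lowers it by at least $\delta^2/3$, and so by at least a third. Since $\delta^2>\varepsilon^2/2$, the error before the step exceeds $\varepsilon^2/6$. Each run therefore has $O(\log\varepsilon^{-1})$ such steps. One further system per run is solved for the final stopping test. □

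We use this solver in the contracting proximal scheme of [8], with the contraction parameter chosen as in [7]. Let

$$\alpha:=\ell^{-2/3},\qquad K:=\lceil6\alpha^{-1}\log\ell\rceil,\qquad\varepsilon:=\frac1{2K},\qquad A_k:=\ell^{-2}(1-\alpha)^{-k}.$$

Starting from $x_0=v_0=I$, compute for $k=0,\dots,K-1$

$$\begin{aligned}H_k(u)&:=A_{k+1}\,G\big((1-\alpha)x_k+\alpha u\big),\\ v_{k+1}&:=\operatorname{prox}_\varepsilon(H_k,v_k),\\ x_{k+1}&:=(1-\alpha)x_k+\alpha v_{k+1}.\end{aligned} \tag{4.1}$$

By Lemma 3.1, $H_k$ is non-negative and $\omega$-regular for $\omega:=\alpha\ell=\ell^{1/3}\le K$. Thus Lemma 4.1 applies.

**Proposition 4.1.** *The iteration (4.1) gives $G(x_K)-G(\bar y)\le1/(32\ell^2)$, and solves $O(\ell^{2/3}\log^3\ell)$ Newton systems.*

*Proof.* Put

$$\mathcal E_k:=A_k\big(G(x_k)-G(\bar y)\big)+\tfrac12|v_k-\bar y|^2,\qquad r_k:=|v_{k+1}-v_k|.$$

Lemma 3.1 and Proposition 3.2 give $\mathcal E_0\le3$. Let $u$ be the exact minimiser of $F:=H_k+\frac12|\cdot-v_k|^2$. By strong convexity of $F$ and convexity of $G$,

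$$F(u)+\tfrac12|u-\bar y|^2\le F(\bar y)\le\mathcal E_k+A_{k+1}G(\bar y).$$

Lemma 4.1 gives $F(v_{k+1})\le F(u)+\varepsilon^2/2$, and hence $|v_{k+1}-u|\le\varepsilon$. As $F(v_{k+1})=A_{k+1}G(x_{k+1})+r_k^2/2$, we deduce

$$\mathcal E_{k+1}+\tfrac12r_k^2\le\mathcal E_k+\tfrac12\varepsilon^2+\varepsilon|v_{k+1}-\bar y|\le\mathcal E_k+\varepsilon(1+\mathcal E_{k+1}).$$

Thus $1+\mathcal E_k\le4(1-\varepsilon)^{-K}\le8$. Summing over $k$, we arrive at

$$\mathcal E_k\le7\quad(k\le K),\qquad\sum_{k<K}r_k^2\le14. \tag{4.2}$$

Since $A_K\ge\ell^4$ and $\ell\ge37$, the first claim follows.

To count the systems, we bound the value $J_k$ of $J$ in iteration $k$. It is determined by

$$H_k(v_k)=A_{k+1}G(w_k),\qquad w_k:=(1-\alpha)x_k+\alpha v_k.$$

By (4.2), $G(x_k)\le8\ell^2$ for all $k\le K$. Write $G=q+\Phi$ as in Lemma 3.1. A non-negative quadratic function is the squared Euclidean norm of an affine map. Since $w_0=x_0$ and $w_k=(2-\alpha)x_k-(1-\alpha)x_{k-1}$ for $k\ge1$, the triangle inequality gives $q(w_k)\le72\ell^2$. Next, $|w_k-x_{k+1}|=\alpha r_k$, so (3.3) gives $\Phi(w_k)\le9\ell^2e^{\omega r_k}$. Both $A_K$ and $\varepsilon^{-1}$ are bounded by fixed powers of $\ell$. Therefore

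$$J_k=O(\log\ell+\omega r_k).$$

By Lemma 4.1, (4.2) and the Cauchy–Schwarz inequality, the total number of systems is of order at most

$$\sum_{k<K}\big(\omega^2r_k^2+\log^2\ell+\omega r_k\log\ell\big)=O\big(\omega^2+K\log^2\ell+\omega\sqrt K\log\ell\big)=O(\ell^{2/3}\log^3\ell).\qquad\square$$

We can now assemble the method.

**Algorithm 4.1.** The input is $\rho\in(0,1)$ and $Y^0\in\mathcal W(\Gamma_0,\beta,\chi_0)$, together with these three parameters.

1. Set $j:=0$ and $U_0:=\beta$.
2. Form $G$ from $(Y,\Gamma,U,\chi)=(Y^j,\Gamma_j,U_j,\chi_j)$, and compute $x:=x_K$ by (4.1).
3. Update
$$Y^{j+1}:=\frac{12\,(Y^j)^{1/2}x\,(Y^j)^{1/2}+3Y^j+2^{-j}Y^0}{15+2^{-j}},$$
and set $\Gamma_{j+1}:=\Gamma_j/2$, $U_{j+1}:=2^{j+4}\beta$ and $\chi_{j+1}:=3$.
4. Increase $j$ by one. Return $Y^j$ if $2^{-j}\le\rho$, and otherwise go to Step 2.

**Theorem 4.1.** *Let $Y^0\in\mathcal W(\Gamma_0,\beta,\chi_0)$, and put $\Omega:=n\beta(\chi_0+\rho^{-1})$. Algorithm 4.1 returns a positive definite $Y\in\mathcal A$ with $g(Y)-g(\hat Y)\le\rho\Gamma_0$. It solves $O(\Omega^{1/3}\log^4\Omega)$ Newton systems, with an absolute implied constant.*

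*Proof.* We show by induction that $Y^j\in\mathcal W(\Gamma_j,U_j,\chi_j)$. Given this for $j$, Propositions 4.1 and 3.2 show that $x$ satisfies (3.4). The new iterate is a convex combination of points of $\mathcal A$, so

$$g(Y^{j+1})-g(\hat Y)\le(2+3+1)\Gamma_j/15\le\Gamma_{j+1}.$$

Moreover,

$$Y^{j+1}\succeq\tfrac34(Y^j)^{1/2}\big(x+\tfrac14I\big)(Y^j)^{1/2}+2^{-j-4}Y^0,$$

and both terms on the right are positive definite. The first gives $\langle(Y^{j+1})^{-1},\hat Y\rangle\le3n$ by (3.4). The second gives $\hat Y\preceq U_{j+1}Y^{j+1}$. This completes the induction.

Step 2 is executed only when $2^j<\rho^{-1}$. The corresponding radii satisfy $R_0^2=2n\beta\chi_0$ and $R_j^2=48\cdot2^jn\beta$ for $j\ge1$. Hence $\sum_jR_j^{2/3}=O(\Omega^{1/3})$. Both $\Lambda$ and $\log\ell$ are $O(\log\Omega)$, so Proposition 4.1 gives the count. □

In the setting of [20, Theorem 4.1], this reads as follows.

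**Theorem 4.2.** *Let $M$ be self-adjoint and positive semi-definite, and let $\gamma,\rho\in(0,1)$. Let $(X^0,S^0)\in\mathcal N(\gamma)$ be feasible, and let $\beta\ge1$ satisfy (1.1) for some solution of (C). Then Algorithm 4.1, applied to (2.2), finds $X,S\succ0$ with*

$$MX-S=C,\qquad\langle X,S\rangle\le\rho\,\langle X^0,S^0\rangle$$

*after solving*

$$O\big((m\beta/\rho)^{1/3}\log^4(2m\beta/\rho)\big)$$

*linear systems of order $m(m+1)/2$. The implied constant depends only on $\gamma$.*

*Proof.* Combine Proposition 3.1 and Theorem 4.1. □

**Remark 4.1** (Unknown $\beta$)**.** In Theorem 4.2, feasibility and the gap can be checked. We may therefore try $\beta=1,2,4,\dots$ in turn. A run is abandoned if it exceeds its step bound, or if some $Y^j$ is not positive definite or has gap above $\Gamma_j$. The step bounds grow geometrically, so the complexity is unchanged. By the proof of Proposition 3.1, $\beta=m/(1-\gamma)$ is always admissible, although this value gives no improvement.

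**Remark 4.2** (Combination with path following)**.** We may alternate Newton steps of Algorithm 4.1 with those of [20], or of [12] when the start lies in its neighbourhood, and stop when either method succeeds. This attains the smaller of the two bounds, up to a factor of two.

**Remark 4.3** (Primal initialisation)**.** Theorem 4.1 also applies directly to (Q), with $\mathcal A=\mathcal S_m$ and $g=f$. If $X^0=tI\succ0$ with $t\ge\|\hat X\|_2$, then $\beta=\chi_0=1$, and neither centrality nor dual feasibility is needed. For any known $\Gamma_0>0$ with $\Gamma_0\ge f(X^0)-f(\hat X)$, we reach the objective error $\rho\Gamma_0$ in $O((m/\rho)^{1/3}\log^4(2m/\rho))$ steps.

## 5. A dimension-free method

We now allow small violations of the cone constraints. Let $X=X_+-X_-$ be the decomposition into positive and negative parts. Then

$$\operatorname{tr}X_-=\max\{-\langle E,X\rangle\mid0\preceq E\preceq I\}, \tag{5.1}$$

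so this quantity is sublinear, and decreasing in the semi-definite order. We call $(X,S)$ *consistent* if $S=MX-C$. On consistent pairs, $\langle X,S\rangle$ is convex.

Fix $T\succ0$ and $\tau>0$. From $Z_0:=0$, define consistent pairs $(X_k,S_k)$ by

$$\begin{aligned}T^{-1}X_kT^{-1}+TS_kT&=(Z_k^2+4\tau^2I)^{1/2},\\ Z_{k+1}&:=T^{-1}X_kT^{-1}-TS_kT.\end{aligned} \tag{5.2}$$

This is Peaceman–Rachford splitting [14] for the logarithmic barrier problem with parameter $\tau^2$. Each step solves a linear system with the same positive definite operator $X\mapsto MX+T^{-2}XT^{-2}$. After $K$ steps, let $(\bar X,\bar S)$ be the mean of $(X_k,S_k)$ over $0\le k<K$, and set

$$D:=Z_K/(2K),\qquad\bar V:=(\bar X-TDT)/\tau.$$

**Lemma 5.1.** *We have $\bar V\succ0$, and*

$$\bar X=\tau\bar V+TDT,\qquad\bar S\succeq\tau\bar V^{-1}-T^{-1}DT^{-1},\qquad\langle\bar X,\bar S\rangle+K\|D\|_F^2\le m\tau^2.$$

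*Proof.* Put $P_k:=\big((Z_k^2+4\tau^2I)^{1/2}+Z_k\big)/2\succ0$. Then $P_k-Z_k=\tau^2P_k^{-1}$, and (5.2) gives

$$T^{-1}X_kT^{-1}=P_k+\tfrac12(Z_{k+1}-Z_k),\qquad TS_kT=\tau^2P_k^{-1}-\tfrac12(Z_{k+1}-Z_k).$$

Averaging the first identity shows that $\tau\bar V=T\bar PT\succ0$, where $\bar P$ is the mean of the $P_k$. Averaging the second, and using the operator convexity of the inverse, gives the bound on $\bar S$.

Subtracting the squared norms of the two lines of (5.2), we get

$$4\langle X_k,S_k\rangle=4m\tau^2+\|Z_k\|_F^2-\|Z_{k+1}\|_F^2.$$

The last claim follows by averaging and convexity. □

For a central pair $(\tau V,\tau V^{-1})$, the usual interior point scaling is $T=V^{1/2}$. We take $T=V^{1/4}$, because the violation caused by $D$ is then bounded independently of $V$.

**Lemma 5.2.** *For $T\succ0$, $\tau>0$ and $D\in\mathcal S_m$, we have*

$$\operatorname{tr}(\tau T^4+TDT)_-\le\|D\|_F^2/(4\tau).$$

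*Proof.* Let $0\preceq E\preceq I$ and $t:=\langle E,T^4\rangle$. Then $\|TET\|_F^2=\langle E,T^2ET^2\rangle\le t$. Hence

$$-\langle E,\tau T^4+TDT\rangle\le-\tau t+\|D\|_F\sqrt t\le\|D\|_F^2/(4\tau).$$

Now apply (5.1). □

**Algorithm 5.1.** The input is $\beta_X,\beta_S>0$ and $\rho\in(0,1)$.

1. Replace $M$ by $(\beta_X/\beta_S)M$ and $C$ by $C/\beta_S$. Find the consistent pair with $X+S=2I$. Set $V:=I$ and $\tau:=1$.
2. Perform $K:=7/\tau$ steps of (5.2) with $T:=V^{1/4}$.
3. Replace $(X,S,V,\tau)$ by $\big((X+7\bar X)/8,\ (S+7\bar S)/8,\ \bar V,\ \tau/2\big)$.
4. If $7\tau^2\le\rho$, return $(\beta_XX,\beta_SS)$. Otherwise go to Step 2.

**Theorem 5.1.** *Let $M$ be self-adjoint and positive semi-definite. Suppose that (C) has a solution with $\hat X\preceq\beta_XI$ and $\hat S\preceq\beta_SI$. Algorithm 5.1 solves at most $38\rho^{-1/2}$ linear systems, with at most $\lceil\log_4(7/\rho)\rceil$ different matrices. Its output satisfies $MX-S=C$ and*

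$$\langle X-\hat X,M(X-\hat X)\rangle+\beta_S\operatorname{tr}X_-+\beta_X\operatorname{tr}S_-\le\rho\,m\beta_X\beta_S. \tag{5.3}$$

*The quantities $|\langle X,S\rangle|$ and $|f(X)-f(\hat X)|$ are also at most $\rho\,m\beta_X\beta_S$.*

*Proof.* By the normalisation in Step 1, we may take $\beta_X=\beta_S=1$. All pairs formed are consistent. We claim that, throughout,

$$\Psi:=\langle X,S\rangle+2\operatorname{tr}(X-\tau V)_-+2\operatorname{tr}(S-\tau V^{-1})_-\le7m\tau^2. \tag{5.4}$$

Initially $X=I+E$ and $S=I-E$ for some $E\in\mathcal S_m$, so $\Psi=m-\|E\|_F^2+2\operatorname{tr}|E|\le2m$.

Mark the values after Step 3 with a prime. Since $\tau'\le7\tau/8$ and $V=T^4$, Lemma 5.1 gives

$$\begin{aligned}8(X'-\tau'V')&\succeq(X-\tau V)+(\tau T^4+7\,TDT),\\ 8(S'-\tau'V'^{-1})&\succeq(S-\tau V^{-1})+(\tau T^{-4}-7\,T^{-1}DT^{-1}).\end{aligned}$$

We apply Lemma 5.2 to $(T,7D)$ and to $(T^{-1},-7D)$. With (5.1), the convexity of the gap, and $K=7/\tau$, this yields

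$$\Psi'\le\tfrac18\Psi+\tfrac78\big(\langle\bar X,\bar S\rangle+K\|D\|_F^2\big)\le\tfrac78m\tau^2+\tfrac78m\tau^2=7m\tau'^2.$$

Thus (5.4) holds. At termination it implies

$$\langle X,S\rangle+2\operatorname{tr}X_-+2\operatorname{tr}S_-\le\rho m. \tag{5.5}$$

By (5.1), $\langle X,\hat S\rangle\ge-\operatorname{tr}X_-$ and $\langle\hat X,S\rangle\ge-\operatorname{tr}S_-$. Inserting (2.1) into (5.5) therefore proves (5.3). The same inequalities show that $-\rho m\le\langle X,S\rangle\le\rho m$. By the convexity of $f$,

$$-\rho m\le\langle\hat S,X-\hat X\rangle\le f(X)-f(\hat X)\le\langle S,X-\hat X\rangle\le\langle X,S\rangle+\operatorname{tr}S_-\le\rho m.$$

Step 2 is executed $j=\lceil\log_4(7/\rho)\rceil$ times, and its first matrix is that of Step 1. The number of systems is $1+7(2^j-1)\le14\sqrt{7/\rho}\le38\rho^{-1/2}$. □

**Remark 5.1.** For (P), the first term of (5.3) is $\|B(X-\hat X)\|_2^2$. If the least eigenvalue $\theta$ of $M$ is positive, then the positive semi-definite matrix $X_+$ satisfies $\|X_+-\hat X\|_F^2\le\rho m\beta_X\beta_S/\theta$. By (2.1), this is the distance bound that an exactly feasible pair with gap $\rho m\beta_X\beta_S$ would certify.

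**Conclusion.** At fixed accuracy, and with the solution bounded by a fixed multiple of the starting point, about $m^{1/3}$ Newton steps suffice for a strictly feasible answer. With known norm bounds on the solution, and feasibility required only on average over the spectrum, the count does not depend on $m$ at all. Neither bound involves the conditioning of $M$. The results concern large $m$; we have made no numerical experiments, and claim no practical advantage for the small matrices considered in [20].
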